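\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\tO}{\widetilde O}

\begin{document}
\title{\bf A Gevrey threshold for the logarithmic stabilization of the weakly coupled wave-plate system}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We study a wave equation and a hinged plate equation coupled through a function $c\ge0$, with a damping in one of them. The energy is positive definite, and the coupling and damping regions overlap. Classical solutions are known to decay like $1/\log t$, while an isolated damped plate decays like $1/\log^2t$. We prove that the plate keeps its own rate if $c$ is constant near the boundary and of Gevrey order $s<2$. If, in addition, the damping acts on the wave and stabilizes the uncoupled wave exponentially, then the whole solution has this rate. The order two is critical. Any prescribed rate $o(1/\log t)$ for the plate fails for some coupling of order exactly two on some disc. On the unit disc it fails for a coupling of every order $s>2$, even when the uncoupled wave is exponentially stable.
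\end{abstract}

\noindent{\bf Key Words}. Coupled wave-plate equations, logarithmic decay, Gevrey class, Carleman estimate, tunnelling.

\section{Introduction}

Let $\Omega\subset\R^n$ be a bounded domain whose boundary $\Gamma$ is of class $C^\infty$. We are concerned with the system
\begin{equation}\label{sys}
\begin{cases}
y_{tt}-\Delta y+c(x)z+\alpha d(x)y_t=0&\text{in }\R^+\times\Omega,\\
z_{tt}+\Delta^2z+c(x)y+(1-\alpha)d(x)z_t=0&\text{in }\R^+\times\Omega,\\
y=z=\Delta z=0&\text{on }\R^+\times\Gamma.
\end{cases}
\end{equation}
The coupling $c$ and the damping $d$ are bounded and nonnegative. The wave is damped if $\alpha=1$, and the plate is damped if $\alpha=0$.

The uncoupled equations are well understood. With a damping on an arbitrary open set, classical solutions of the wave equation decay like $1/\log t$ in the energy norm (\cite{B,L}). Under the geometric control condition they decay exponentially (\cite{BLR}). For the plate, an arbitrary open set gives the better rate $1/\log^2t$ (\cite{LRR,LRZ}). Indeed, at time frequency $\lambda$ the wave has spatial frequency $\lambda$ and the plate has spatial frequency $\sqrt\lambda$. The amplitudes that reach the damping by tunnelling are therefore at least $e^{-C\lambda}$ and $e^{-C\sqrt\lambda}$, respectively.

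For coupled waves and plates, polynomial rates are known under stronger assumptions on the coupling and the damping (see \cite{ACK,HHT,T}), and a logarithmic rate is known for a transmission problem (\cite{H}). The closest work is that of Fu and L\"u \cite{FL}. They obtained the rate $1/\log t$ for \eqref{sys} when $c$ and $d$ are bounded below on a common open set, and they referred to the scalar wave equation for its sharpness. This suggests that only the wave is responsible for the slow rate, and leads to a question which we have not found in the literature:

\medskip
\emph{For which couplings does the plate in \eqref{sys} keep its own rate $1/\log^2t$? In particular, does the whole system have this rate once the wave is well damped?}
\medskip

We show that the answer depends on the regularity of $c$, with a threshold at the Gevrey order two. For couplings that are constant near $\Gamma$, both properties hold below this order. The first can fail at the order two, and the second can fail above it. In these cases no rate $o(1/\log t)$ holds for all couplings of the class.

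The threshold comes from comparing two small quantities. A coupling of order $s$ transfers an amplitude of at most about $e^{-\gamma\lambda^{1/s}}$ between the spatial frequencies $\sqrt\lambda$ and $\lambda$. For $s<2$ this is negligible compared with the tunnelling tail of the plate. From $s=2$ on it is large enough to cancel that tail, and we construct couplings for which the cancellation is exact. The interference is reminiscent of the bound states of Friedrich and Wintgen \cite{FW}.

The positive result has its own difficulty. The energy of the plate is not monotone, and the resolvent of the system may really grow like $e^{\gamma\lambda}$. Hence the usual passage from resolvent bounds to decay (\cite{B}) does not give our rate. We use instead a pointwise bound on the dissipation (Lemma \ref{diss}).

Section 2 contains the statements. Section 3 collects a Carleman estimate and some weighted bounds, and Section 4 derives two inequalities for the stationary system. In Section 5 we construct plate modes that avoid the damping. The main results are proved in Section 6.

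\section{Statement of the main results}

We write $\|\cdot\|$ and $\|\cdot\|_O$ for the $L^2$ norms on $\Omega$ and on a subset $O$. Let $L$ be the operator $-\Delta$ with the Dirichlet condition. For $u=(y,z)$ put
$$
Pu=(Ly+cz,\;L^2z+cy),\qquad Du=(\alpha dy,\;(1-\alpha)dz).
$$
The operator $P$ is self-adjoint on $L^2(\Omega)^2$, with domain $D(L)\times D(L^2)$. Our standing assumptions are
\begin{equation}\label{st}
c,\,d\ge c_0>0\ \text{ on a non-empty open set }\omega,\qquad P\text{ is positive definite}.
\end{equation}

\begin{remark}
Let $\mu_1$ be the first eigenvalue of $L$. Then $P$ is positive definite if $\|c\|_\infty^2<\mu_1^3$. Positivity is not stated in \cite{FL}, but some such condition is needed. For a constant $c>\mu_1^{3/2}$ the energy takes negative values, and a negative non-increasing energy cannot tend to zero.
\end{remark}

Let $H=D(P^{1/2})\times L^2(\Omega)^2$, with the energy norm $\|(u,v)\|_H^2=\|P^{1/2}u\|^2+\|v\|^2$. The operator
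$$
\cA(u,v)=(v,-Pu-Dv),\qquad D(\cA)=D(P)\times D(P^{1/2}),
$$
is invertible and generates the contraction semigroup of \eqref{sys}. We denote by $\Pi U=(z,z_t)$ the plate part of a state $U$, with $\|\Pi U\|^2=\|\Delta z\|^2+\|z_t\|^2$.

For $s>1$, the Gevrey class $G^s_0(\Omega)$ consists of the $f\in C_0^\infty(\Omega)$ such that $|\partial^\beta f|\le M^{|\beta|+1}|\beta|!^{\,s}$ for some $M$ and all $\beta$.

\begin{theorem}\label{T1}
Assume \eqref{st}, and let $c$ be the sum of a constant and a function in $G_0^s(\Omega)$, with $1<s<2$. For each integer $k\ge1$ there is $C>0$ such that the following holds for all $U\in D(\cA^k)$ and $t>0$.

{\rm(i)} For $\alpha=0$ and for $\alpha=1$,
$$
\|\Pi e^{t\cA}U\|\le\frac{C}{[\log(2+t)]^{\min\{2k,\,k+3\}}}\|U\|_{D(\cA^k)}.
$$

{\rm(ii)} If $\alpha=1$ and the equation $y_{tt}+Ly+dy_t=0$ is exponentially stable, then
$$
\|e^{t\cA}U\|_H\le\frac{C}{[\log(2+t)]^{2k}}\|U\|_{D(\cA^k)}.
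$$
On the unit disc there are coefficients for which these exponents cannot be increased for any $k$.
\end{theorem}

Let $B_R\subset\R^2$ be the disc of radius $R$ centered at the origin.

\begin{theorem}\label{T2}
Let $\varrho$ be a positive function with $\varrho(t)\to0$ as $t\to\infty$. Consider the property that for every $k\ge1$ there is $U\in D(\cA^k)$ with
\begin{equation}\label{slow}
\limsup_{t\to\infty}\frac{(\log t)^k}{\varrho(t)}\,\|\Pi e^{t\cA}U\|=\infty.
\end{equation}

{\rm(i)} There are $R\in(1,11/10)$ and $c\in G_0^2(B_R)$ such that this property holds on $\Omega=B_R$, for both values of $\alpha$ and every damping $d$ vanishing outside $B_{1/2}$.

{\rm(ii)} There is $c\in\bigcap_{s>2}G^s_0(B_1)$ such that it holds on $\Omega=B_1$, for $\alpha=1$ and every damping $d$ vanishing on $\{1/2<|x|<3/4\}$.

In both cases $c$ is nonnegative, is positive on $\overline{B_{1/2}}$, and can be taken arbitrarily small in $L^\infty$.
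\end{theorem}

\begin{remark}
In Theorem \ref{T2}(ii) one may take $d=1$ outside the annulus. Then \eqref{st} holds, and the uncoupled wave is exponentially stable by \cite{BLR}. Thus Theorem \ref{T1}(i) is false for every $s\ge2$, and Theorem \ref{T1}(ii) is false for every $s>2$. We do not know whether Theorem \ref{T1}(ii) holds for $s=2$.
\end{remark}

\section{A Carleman estimate and weighted bounds}

Fix a ball $\omega_0\Subset\omega$. The following estimate is of a classical type. We give the proof because the range of $\tau$ matters.

\begin{lemma}\label{car}
There are a positive $\phi\in C^\infty(\overline\Omega)$ and constants $C,\tau_0\ge1$ such that, with $\theta=e^{\tau\phi}$,
\begin{equation}\label{c1}
\tau^{3/2}\|\theta v\|\le C\|\theta(L-a)v\|+e^{C\tau}\|v\|_{\omega_0}
\end{equation}
for $v\in D(L)$, $a\in\R$ and $\tau\ge\tau_0(1+|a|)^{1/2}$. Moreover,
\begin{equation}\label{c2}
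\tau^3\|\theta z\|\le C\|\theta(L^2-\lambda^2)z\|+e^{C\tau}\big(\|z\|_{\omega_0}+\|Lz\|_{\omega_0}\big)
\end{equation}
for $z\in D(L^2)$, $\lambda\ge0$ and $\tau\ge\tau_0(1+\lambda)^{1/2}$.
\end{lemma}

\begin{proof}
By \cite{FI}, there is a smooth $\psi$, positive in $\Omega$ and zero on $\Gamma$, with no critical point in $\overline\Omega\setminus\omega_0$. Put $\phi=e^{\mu\psi}$ and $h=\mu^{3/2}\phi$. For a large fixed $\mu$, the matrix $2\phi''+hI$ is nonnegative everywhere, and $2\phi''(\nabla\phi,\nabla\phi)-h|\nabla\phi|^2\ge1$ outside $\omega_0$.

We may take $v$ real and smooth. With $w=\theta v$ we have $\theta(\Delta+a)v=M_1w+M_2w$, where
$$
M_1=\Delta+\tau^2|\nabla\phi|^2+a,\qquad M_2=-2\tau\nabla\phi\cdot\nabla-\tau\Delta\phi.
$$
Let $\mathbf n$ be the outer normal. Integration by parts gives
\begin{align*}
(M_1w,M_2w-\tau hw)={}&\tau\int_\Omega(2\phi''+hI)(\nabla w,\nabla w)-\tau\int_\Gamma\partial_{\mathbf n}\phi\,|\partial_{\mathbf n}w|^2\\
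&+\tau^3\int_\Omega\big(2\phi''(\nabla\phi,\nabla\phi)-h|\nabla\phi|^2\big)w^2\\
&-\tau\int_\Omega\big(ah+\tfrac12\Delta h+\tfrac12\Delta^2\phi\big)w^2.
\end{align*}
The two terms on the first line are nonnegative. The left side is at most $\frac12\|M_1w+M_2w\|^2+C\tau^2\|w\|^2$. This proves \eqref{c1} for $\tau_0$ large. Applying it with $a=\lambda$ and then with $a=-\lambda$ gives \eqref{c2}.
\end{proof}

In the rest of this section and in Section 4, the assumptions of Theorem \ref{T1} are in force. The letter $\gamma$ denotes small positive constants.

We call a bounded operator $T$ \emph{almost diagonal} for a self-adjoint operator $M$ if
$$
\|\one_{[a,a+1)}(M)\,T\,\one_{[b,b+1)}(M)\|\le Ce^{-\gamma|a-b|^{1/s}},\qquad a,b\in\mathbb Z.
$$
Schur's test then gives, for Borel sets $I,I'\subset\R$,
\begin{equation}\label{s1}
\|\one_I(M)T\one_{I'}(M)\|\le Ce^{-\gamma\operatorname{dist}(I,I')^{1/s}}.
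\end{equation}
Since $1/s>1/2$, it also gives
\begin{equation}\label{s2}
\|e^{g(M)}Te^{-g(M)}\|\le C_K
\end{equation}
for every bounded real $g$ with $|g(\xi)-g(\xi')|\le K|\xi-\xi'|^{1/2}$ on the spectrum of $M$. Such conjugations go back to Combes and Thomas \cite{CT}. The next proof uses the finite propagation method of \cite{CGT}.

\begin{lemma}\label{off}
{\rm(i)} Multiplication by $c$ is almost diagonal for $\sqrt L$.

{\rm(ii)} Let $F\in G^s_0(-1,1)$ be even, $\Lambda\ge1$ and $0\le\tau\le K\sqrt\Lambda$. For measurable $O,O'\subset\Omega$,
\begin{gather}
\|\one_OF(\sqrt L/\Lambda)\one_{O'}\|\le Ce^{-\gamma(\Lambda\operatorname{dist}(O,O'))^{1/s}},\label{f1}\\
\|\theta F(\sqrt L/\Lambda)\theta^{-1}\|\le C_K.\label{f2}
\end{gather}
The constants depend on $F$ only through its Gevrey bounds.
\end{lemma}

\begin{proof}
Recall that the Fourier transform of a function in $G^s_0$ is bounded by $Ce^{-\gamma|\xi|^{1/s}}$.

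(i) We may subtract the constant and assume $c\in G_0^s(\Omega)$. Choose an even $\rho\ge0$ with $\rho\ge1$ on $[-1,1]$ and $\widehat\rho\in G_0^s(-l,l)$, where $l<\operatorname{dist}(\operatorname{supp}c,\Gamma)$. For $a\ge0$ let $\rho_a(\xi)=\rho(\xi-a)+\rho(\xi+a)$.

The operator $\rho_a(\sqrt L)$ is a superposition of the $\cos(t\sqrt L)$ with $|t|<l$. On functions supported in $\operatorname{supp}c$ it therefore agrees with the Fourier multiplier $\rho_a(|\xi|)$ of $\R^n$. Using also the adjoint of this fact, we see that $\rho_a(\sqrt L)c\rho_b(\sqrt L)$ is the compression to $\Omega$ of an operator on $L^2(\R^n)$ whose Fourier kernel is bounded by
$$
\rho_a(|\xi|)\,|\widehat c(\xi-\xi')|\,\rho_b(|\xi'|)\le Ce^{-\gamma|a-b|^{1/s}}e^{-\gamma|\xi-\xi'|^{1/s}}.
$$
Young's inequality and the bound $\rho_a\ge\one_{[a,a+1)}$ give the claim.

(ii) The estimate \eqref{f1} follows from finite propagation speed and the formula
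$$
F(\sqrt L/\Lambda)=\frac1{2\pi}\int\widehat F(t)\cos(t\sqrt L/\Lambda)\,dt.
$$
Since $\phi$ is Lipschitz, \eqref{f1} shows that $F(\sqrt L/\Lambda)$ is almost diagonal for multiplication by $\Lambda\phi$, uniformly in $\Lambda$. The range of $\Lambda\phi$ has length at most $C\Lambda$. Hence \eqref{s2} applies to $g(\xi)=\tau\xi/\Lambda$ on this range and gives \eqref{f2}.
\end{proof}

\section{Two inequalities for the stationary system}

For $u=(y,z)\in D(P)$ and $\lambda\ge0$ put
$$
f=(f_1,f_2)=(P-\lambda^2)u,\qquad \cE=\cE_\lambda(u)=\|f\|+\|Du\|.
$$
Fix an even $\chi\in G_0^s(-\frac12,\frac12)$ with $0\le\chi\le1$ and $\chi=1$ on $[-\frac14,\frac14]$. Set $S=S_\Lambda=\chi(\sqrt L/\Lambda)$.

\begin{theorem}\label{T3}
There are $C,\Lambda_0>0$ such that every $u\in D(P)$ satisfies
\begin{align}
\|u\|&\le Ce^{C\lambda}\cE&&\text{for }\lambda\ge0,\label{i1}\\
\|S_\Lambda z\|&\le e^{C\sqrt\Lambda}\cE+e^{-\sqrt\Lambda}\|u\|&&\text{for }\Lambda\ge\Lambda_0,\ \Lambda\le\lambda\le2\Lambda.\label{i2}
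\end{align}
Under the assumptions of Theorem \ref{T1}(ii), \eqref{i1} improves to
\begin{equation}\label{i3}
\|u\|\le Ce^{C\sqrt\lambda}\cE.
\end{equation}
\end{theorem}

The inequality \eqref{i1} is a version of the resolvent estimate of \cite{FL}. We include its proof, which is short for smooth $c$.

\begin{proof}
{\it Step 1. A local bound.} Take $\zeta\in C_0^\infty(\omega)$ equal to $1$ near $\overline{\omega_0}$. The damped component is bounded by $C\cE$ in $L^2(\omega)$. The other one is given on $\omega$ by
$$
z=c^{-1}\big(f_1+(\Delta+\lambda^2)y\big)\qquad\text{or}\qquad y=c^{-1}\big(f_2-(\Delta^2-\lambda^2)z\big).
$$
For both values of $\alpha$ it follows that
\begin{equation}\label{loc}
\|\zeta u\|_{H^{-4}(\R^n)}\le C(1+\lambda^2)\cE.
\end{equation}

{\it Step 2. Proof of \eqref{i1}.} Apply \eqref{c1} to $y$ with $a=\lambda^2$, and \eqref{c2} to $z$, taking for $\tau$ a large multiple of $1+\lambda$. The coupling terms are absorbed, so
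$$
\|u\|\le e^{C(1+\lambda)}\big(\|f\|+\|\zeta y\|+\|\zeta z\|_{H^2}\big).
$$
The equation bounds $\|\zeta y\|_{H^2}+\|\zeta z\|_{H^4}$ by $C((1+\lambda^2)\|u\|+\|f\|)$. By interpolation, for $0<\eps<1$,
$$
\|\zeta y\|+\|\zeta z\|_{H^2}\le C\eps\big((1+\lambda^2)\|u\|+\|f\|\big)+C\eps^{-3}\|\zeta u\|_{H^{-4}}.
$$
We take $\eps=e^{-C'(1+\lambda)}$ with $C'$ large and use \eqref{loc}.

{\it Step 3. The intermediate frequencies.} Fix $K>0$, and let $\Lambda$ be large depending on $K$. Let $g$ equal $K\sqrt\Lambda$ on $[\Lambda/8,5\Lambda/8]$, vanish outside $[\Lambda/16,3\Lambda/4]$, and be continuous and affine in between. Then $|g(\xi)-g(\xi')|\le4K|\xi-\xi'|^{1/2}$.

Put $Q=\one_{[\Lambda/16,3\Lambda/4]}(\sqrt L)$. On the range of $Q$, both $|L-\lambda^2|$ and $|L^2-\lambda^2|$ are at least $\Lambda^2/4$. By Lemma \ref{off}(i) and \eqref{s2},
$$
\tfrac14\Lambda^2\|e^{g(\sqrt L)}Qu\|\le e^{K\sqrt\Lambda}\|f\|+C_K\big(\|e^{g(\sqrt L)}Qu\|+\|u\|\big).
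$$
After absorption we obtain
\begin{equation}\label{mid}
\|\one_{[\Lambda/8,5\Lambda/8]}(\sqrt L)u\|\le\|f\|+e^{-K\sqrt\Lambda}\|u\|.
\end{equation}

Let $\tilde f=(P-\lambda^2)Su=Sf+([c,S]z,[c,S]y)$. The commutator $[c,S]$ equals $(1-S)c$ on frequencies below $\Lambda/8$, and $-Sc$ on frequencies above $5\Lambda/8$. By \eqref{s1}, its norm on these two parts is at most $Ce^{-\gamma\Lambda^{1/s}}$. Together with \eqref{mid} this gives
\begin{equation}\label{ft}
\|\tilde f\|\le C\big(\cE+e^{-K\sqrt\Lambda}\|u\|\big).
\end{equation}
Here and in the next step, $C$ does not depend on $K$.

{\it Step 4. Proof of \eqref{i2}.} Now take $\tau=\tau_0(1+\lambda)^{1/2}$. Choose an even $\chi_1\in G_0^s(-\frac34,\frac34)$ equal to $1$ on $[-\frac12,\frac12]$, and put $F(\xi)=\chi_1(\xi)/(\xi^2-\lambda^2/\Lambda^2)$. The Gevrey bounds of $F$ are uniform, and
$$
Sy=\Lambda^{-2}F(\sqrt L/\Lambda)(\tilde f_1-cSz).
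$$
By \eqref{f2}, $\|\theta Sy\|\le C(\|\theta Sz\|+\|\theta\tilde f\|)$. We apply \eqref{c2} to the equation $(L^2-\lambda^2)Sz=\tilde f_2-cSy$ and absorb $\|\theta Sz\|$. This gives
\begin{equation}\label{sz}
\|Sz\|\le e^{C\sqrt\Lambda}\big(\|\tilde f\|+\|Sz\|_{\omega_0}+\|LSz\|_{\omega_0}\big).
\end{equation}

In the local terms write $z=\zeta z+(1-\zeta)z$. By \eqref{f1}, applied to $\chi$ and $\xi^2\chi$, the second part contributes at most $e^{-K\sqrt\Lambda}\|u\|$. By elliptic regularity, duality and \eqref{loc}, the first part contributes at most
$$
C\Lambda^6\|L^{-2}(\zeta z)\|\le C\Lambda^6\|\zeta z\|_{H^{-4}}\le C\Lambda^8\cE.
$$
Thus \eqref{ft} and \eqref{sz} give $\|Sz\|\le e^{C\sqrt\Lambda}(\cE+e^{-K\sqrt\Lambda}\|u\|)$. We choose $K=C+1$.

{\it Step 5. Proof of \eqref{i3}.} By \eqref{i1} we may assume that $\Lambda=\lambda$ is large. The generator of the scalar damped wave has a uniformly bounded resolvent on $i\R$, whence
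$$
\lambda\|y\|\le C\|(L-\lambda^2+i\lambda d)y\|\le C(\|z\|+\lambda\cE).
$$
The plate equation gives $\|(1-S)z\|\le C\lambda^{-4}(\|y\|+\cE)$. These two bounds and \eqref{i2} imply \eqref{i3}.
\end{proof}

The part of $z$ not covered by \eqref{i2} is controlled by ellipticity.

\begin{lemma}\label{high}
Let $\Lambda$ be large, and let $u=(y,z)$ lie in the range of $Q=\one_{[0,3\Lambda]}(\sqrt P)$. Then $\|L^2(1-S_\Lambda)z\|\le2\|c\|_\infty\|u\|$.
\end{lemma}

\begin{proof}
Let $\pi_y,\pi_z$ be the coordinate projections. The finite rank operator $X=(1-S)\pi_zQ$ satisfies $L^2X=XPQ-(1-S)c\pi_yQ$. Hence $\|L^2X\|\le9\Lambda^2\|X\|+\|c\|_\infty$. Since $\|X\|\le(4/\Lambda)^4\|L^2X\|$, the first term is absorbed.
\end{proof}

\section{Plate modes that avoid the damping}

In this section $n=2$, and $(r,\vartheta)$ are polar coordinates. The coupling will live in two thin layers. In the inner layer, a wave of high angular momentum cancels the tail of a plate mode. The outer layer treats this wave in one of two ways, indexed by $\iota$. For $\iota=0$ it confines the wave. For $\iota=1$ it lets the wave pass, and we tune the radius of the disc so that the wave satisfies the boundary condition.

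\begin{proposition}\label{mode}
Let $\iota\in\{0,1\}$, $1\le R_*<11/10$ and $3/5\le r_-<r_+\le3/4$. There are $\gamma,\delta\in(0,1)$ and $M>0$ with the following property. For every large integer $\nu$ there are numbers $R=R_*+o(1)$ and $\lambda\sim\nu^2/R_*^2$, and a nonnegative $c\in C_0^\infty(\{r_-<r<r_+\})$, such that:

{\rm(a)} every derivative of $c$ of order $j\ge0$ in $(r,\vartheta)$ is bounded by $e^{-\gamma\nu}M^jj!^2$;

{\rm(b)} on $B_R$, the equation $Pu=\lambda^2u$ has a solution $u=(y,z)\in D(P)$ with
$$
\|u\|=1,\qquad\|z\|\ge\tfrac12,\qquad\|u\|_{\{r<r_-\}}\le e^{-\delta\lambda}.
$$
If $\iota=1$, then $M$ is an absolute constant. If $\iota=0$, then $R=R_*$ and $\|y\|_{\{r>r_+\}}\le e^{-\delta\lambda}$.
\end{proposition}

\begin{proof}
We write $X\lesssim Y$, or $X=\tO(Y)$, if $|X|\le e^{o(\nu)}Y$ as $\nu\to\infty$, uniformly in the unknowns introduced below. There are six steps.

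\medskip
{\it Step 1. The parameters.} Fix $r_-<\sigma<\rho_1<\rho_2<r_+$, and put
$$
N=\lfloor\sigma\nu^2/R_*^2\rfloor,\qquad m_\ell=\nu+\ell N\quad(\ell\in\mathbb Z).
$$
Let $j_\nu\sim\nu$ be the first positive zero of the Bessel function $J_\nu$. Let $x_*$ be a zero of $J_{m_1}$ nearest to $j_\nu^2/R_*$. By Sturm comparison, $x_*=j_\nu^2/R_*+O(1)$. For an unknown $\xi\in[-1,1]$ set
$$
R=\begin{cases}R_*,&\iota=0,\\(j_\nu+\xi)^2/x_*,&\iota=1,\end{cases}
\qquad\kappa=\frac{j_\nu+\xi}R,\qquad\lambda=\kappa^2.
$$
Then $R\to R_*$ and $N/\lambda\to\sigma$. If $\iota=1$, then $\lambda R=x_*$.

We use the following standard facts for large orders (see \cite[Chapter 10]{O}).
\begin{itemize}
\item $|J_\nu|,|J_\nu'|,|J_\nu''|\le1$, and $|J_\nu'(j_\nu)|\asymp\nu^{-2/3}$.
\item $|J_m(x)|+|J_m'(x)|\asymp x^{-1/2}$ when $m/x$ stays in a compact subset of $(0,1)$.
\item For $0<x\le0.85\nu$, the ratios $Y_\nu'/Y_\nu$ and $K_\nu'/K_\nu$ are negative at $x$, and $|Y_\nu|$ and $K_\nu$ attain their maxima over $[x,\infty)$ at $x$. Moreover,
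\begin{equation}\label{bes}
\frac\nu2\le\frac{xJ_\nu'(x)}{J_\nu(x)}\le\nu\le\frac{xI_\nu'(x)}{I_\nu(x)}\le2\nu.
\end{equation}
\end{itemize}
Define
$$
\Phi(r)=J_{m_1}(\lambda r),\qquad Z(r)=\frac{J_\nu(\kappa r)}{J_\nu(\kappa\rho_2)},\qquad\widetilde Z(r)=\frac{I_\nu(\kappa r)}{I_\nu(\kappa\rho_2)}.
$$
Let $q$ be the value of $1/Z(\rho_1)$ at $\xi=0$, and put
$$
\eps=q^{-1/2}e^{-\iota\nu/40}.
$$
By \eqref{bes}, $q\ge(\rho_2/\rho_1)^{\nu/2}$. Since $\kappa$ varies by $O(1)$, we also have $\widetilde Z(\rho_1)\le Z(\rho_1)\le C/q$ for all $|\xi|\le1$.

\medskip
{\it Step 2. The radial equations.} Let $\Sigma_i=[\rho_i-\nu^{-1/2},\rho_i+\nu^{-1/2}]$ for $i=1,2$. Put $\eta_i(r)=\eta(\nu^{1/2}(r-\rho_i))$, where $\eta(t)=\exp(-(1-t^2)^{-2})$ for $|t|<1$ and $\eta=0$ elsewhere. The function $\eta$ is of Gevrey order $3/2$.

Write $\Delta_m=\partial_r^2+r^{-1}\partial_r-m^2r^{-2}$ and
$$
T_\ell=-\Delta_{m_\ell}-\lambda^2\quad(|\ell|\le1),\qquad T=\Delta_\nu^2-\lambda^2.
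$$
Let $\cY_\ell$ and $\cZ$ be the real kernels of $T_\ell$ and $T$ on $r>0$. For an element $v$ of one of them, $|v|_i$ is the norm of its Cauchy data at $\rho_i$. Thus $|Z|_1+|\widetilde Z|_1\lesssim1/q$ and $|Z|_2+|\widetilde Z|_2\lesssim1$.

The transfer matrices of $T$ within one layer are $\tO(1)$, by Gronwall's inequality. Those of $T_\ell$ are $\tO(1)$ on all of $[\min\Sigma_1,R]$. Indeed, there $h=r^{1/2}v$ solves $h''+Qh=0$ with $Q\asymp\lambda^2$ and $|Q'|\le C\lambda^2$, because $\sigma<\rho_1$. So $h'^2+Qh^2$ changes by a bounded factor.

For $f$ supported in $\Sigma_1\cup\Sigma_2$, let $V_\ell f$ be the solution of $T_\ell v=f$ that vanishes for small $r$. Let $E_\ell f\in\cY_\ell$ agree with $V_\ell f$ to the right of the support of $f$. For $f$ supported in a single layer $\Sigma_i$, define $Vf$ and $Ef\in\cZ$ from $T$ in the same way. Then
\begin{equation}\label{vol}
\sup_{r\le R}|V_\ell f|+|E_\ell f|_2\lesssim\|f\|_{L^2},\qquad\sup_{\Sigma_i}|Vf|+|Ef|_i\lesssim\|f\|_{L^2}.
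\end{equation}

Consider the spaces
$$
X_1=\eta_1\Phi\,\cZ,\qquad X_2=\eta_2Z\,(\cY_1\oplus\cY_{-1}),\qquad X_3=\eta_2Z\,\cY_0.
$$
We identify them with $\R^4$, $\R^4$ and $\R^2$ by taking the Cauchy data of the elements of $\cZ$ or $\cY_\ell$ at the center of the layer. We claim that the maps
\begin{equation}\label{mom}
\begin{gathered}
X_1\ni a\mapsto E(a\Phi),\qquad X_2\ni a\mapsto\big(E_1(aZ),E_{-1}(aZ)\big),\\
X_3\ni b\mapsto E_0(bZ)
\end{gathered}
\end{equation}
have inverses of norm $\tO(1)$, where the targets are normed at the same center.

Let $a=\eta_if_1f_2$ have norm one. Here $(f_1,f_2)$ is $(\Phi,v)$, $(Z,v_1+v_{-1})$ or $(Z,v_0)$, with $v\in\cZ$ and $v_\ell\in\cY_\ell$. The derivatives of $f_1$ and $f_2$ up to order four are $\tO(1)$ on the layer. Their cubic Taylor polynomials $p_1,p_2$ at $\rho_i$ have norm $\gtrsim1$. For $v_1+v_{-1}$ this follows from the identity
$$
T_1(v_1+v_{-1})=4\nu Nr^{-2}v_{-1}
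$$
and its derivative, which also show that the sum defining $X_2$ is direct.

On any interval, the mean square of $p_1p_2$ is at least an absolute multiple of $(\sup|p_1|\sup|p_2|)^2$, by scaling and compactness. On an interval of length $l$ centered at $\rho_i$ we have $\sup|p_j|\gtrsim l^3$ and $|f_j-p_j|\lesssim l^4$. Choosing $l=e^{-o(\nu)}$ small enough, we find
$$
\int\eta_i(f_1f_2)^2\,r\,dr\gtrsim1.
$$
This integral is the pairing of $af_1$ with $f_2$. By Green's formula, it is $\lesssim$ the norm of the image of $a$ in \eqref{mom}. The claim follows, since the dimensions agree.

\medskip
{\it Step 3. A family of nonnegative couplings.} Define $a_1^0\in X_1$ and $a_2^0\in X_2$ by
$$
E(a_1^0\Phi)=-q\eps Z,\qquad E_1(a_2^0Z)=\frac{1-\iota}{q\eps}\,\Phi,\qquad E_{-1}(a_2^0Z)=0.
$$
Both are $\tO(\eps)$, because $1/(q\eps)=\eps$ when $\iota=0$. Our twelve real unknowns are $a_1-a_1^0\in X_1$, $a_2-a_2^0\in X_2$, $b\in X_3$, $p\in\R$ and $\xi$. They range over the convex compact set
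\begin{equation}\label{box}
|a_1-a_1^0|,\ |a_2-a_2^0|,\ |b|\le\eps q^{-1/4},\qquad|p|,\ |\xi|\le q^{-1/2}.
\end{equation}

To make the coupling nonnegative we add a radial term that emits no wave. Put
$$
g=\lambda^{-2}Z^{-1}(\Delta_\nu+\lambda^2)(\eta_2Z^3),\qquad\text{so that }E_0(gZ)=0.
$$
By \eqref{bes}, $\lambda^2Z^{-2}g=\eta_2''+O(\nu)\eta_2'+(\lambda^2+O(\nu^2))\eta_2$. The inequality $\eta'^2\le2\eta\eta''+C\eta^2$ shows that $C\nu|\eta_2'|\le\eta_2''+C'\nu^2\eta_2$. Since $\lambda^2\asymp\nu^4$, we get $g\ge\frac12\eta_2Z^2\gtrsim\eta_2$.

On \eqref{box} we have the pointwise bounds $|a_1|\lesssim\eps\eta_1$ and $|a_2|+|b|\lesssim\eps\eta_2$. We can therefore fix a number $B=e^{o(\nu)}$ such that
\begin{equation}\label{cc}
c=B\eps(\eta_1+g)+b+2(a_1+a_2)\cos N\vartheta
\end{equation}
is nonnegative for all values of the unknowns. Note that $c=\tO(\eps)$.

\medskip
{\it Step 4. Reduction to twelve equations.} We work with functions $f=\sum_\ell f_\ell(r)e^{im_\ell\vartheta}$ with real profiles $f_\ell$. Multiplication by $c$ preserves this class. For $|\ell|\ge2$ we have $|m_\ell|/R\ge12\lambda/11$, so $L-\lambda^2\ge\lambda^2/9$ on these harmonics in $B_R$. Likewise, $L^2-\lambda^2\ge\lambda^2$ on the harmonics $\ell\ne0$.

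Let $G_y$ act as $V_\ell$ on the harmonics $|\ell|\le1$, and as $(L-\lambda^2)^{-1}$ on the others. Let $G_z$ act as $(L^2-\lambda^2)^{-1}$ on the harmonics $\ell\ne0$, and put $(G_zf)_0=V(\one_{\Sigma_i}f_0)$ on $\Sigma_i$. By \eqref{vol}, both operators have norm $\tO(1)$ on $L^2(\{r\in\Sigma_1\cup\Sigma_2\})$. They are norm continuous in $\xi$. For the resolvents this is seen by dilating to a fixed disc and using their compactness.

Put $w=q\eps(Z+p\widetilde Z)$. On the two layers we solve
\begin{equation}\label{ls}
y=\Phi e^{im_1\vartheta}-G_y(cz),\qquad z=\one_{\Sigma_2}we^{i\nu\vartheta}-G_z(cy)
\end{equation}
by a Neumann series. The solution is continuous in the unknowns. Since $\one_{\Sigma_2}cw=\tO(q\eps^2)=\tO(1)$, it satisfies, in $L^2$ of the layers,
\begin{equation}\label{ex}
\begin{gathered}
y=\tO(1),\qquad z=\one_{\Sigma_2}we^{i\nu\vartheta}+\tO(\eps),\\
y=\Phi e^{im_1\vartheta}+\tO(\eps^2)\quad\text{on }\Sigma_1.
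\end{gathered}
\end{equation}
For the last relation, note that $\one_{\Sigma_2}cwe^{i\nu\vartheta}$ contains only the harmonics $|\ell|\le1$. Its image under $G_y$ therefore vanishes on $\Sigma_1$.

Set $e=-E(\one_{\Sigma_2}(cy)_0)$. We impose the conditions
\begin{gather}
w+E(\one_{\Sigma_1}(cy)_0)=0,\label{m1}\\
E_1((cz)_1)=(1-\iota)\Phi,\qquad E_0((cz)_0)=0,\qquad E_{-1}((cz)_{-1})=0,\label{m2}\\
(w+e)(R)=\Delta_\nu(w+e)(R)=0.\label{m3}
\end{gather}
Suppose that they hold. Extend $y$ and the $z_\ell$ with $\ell\ne0$ to $B_R$ by \eqref{ls}. Extend $z_0$ as the solution of $Tz_0=-(cy)_0$ that vanishes for small $r$. By \eqref{m1} this solution equals $w$ between the layers, so it is consistent with \eqref{ls} on $\Sigma_2$.

To the right of $\Sigma_2$ we then have $z_0=w+e$, $y_1=\iota\Phi$ and $y_0=y_{-1}=0$. To the left of $\Sigma_1$ we have $y_1=\Phi$ and $z_0=y_0=y_{-1}=0$. Since $\iota\Phi(R)=0$, the pair $u=(y,z)$ belongs to $D(P)$, and $Pu=\lambda^2u$.

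\medskip
{\it Step 5. Solution of the equations.} By \eqref{ex}, $(cy)_0=a_1\Phi+\tO(\eps^3)$ on $\Sigma_1$. Also $|q\eps p\widetilde Z|_1\lesssim\eps q^{-1/2}$. Hence \eqref{m1} has the form
\begin{equation}\label{n1}
E\big((a_1-a_1^0)\Phi\big)=\tO(\eps q^{-1/2}).
\end{equation}
Next, $(cz)_{\pm1}=a_2w+\tO(\eps^2)$ and $(cz)_0=(B\eps g+b)w+\tO(\eps^2)$. We divide \eqref{m2} by $q\eps$ and use $E_0(gZ)=0$. It takes the form
\begin{equation}\label{n2}
E_{\pm1}\big((a_2-a_2^0)Z\big)=\tO(\eps q^{-1/2}),\qquad E_0(bZ)=\tO(\eps q^{-1/2}).
\end{equation}

Finally, $|e|_2\lesssim\eps$. Write
$$
e=e_1Z+e_2\frac{Y_\nu(\kappa r)}{Y_\nu(\kappa\rho_2)}+e_3\widetilde Z+e_4\frac{K_\nu(\kappa r)}{K_\nu(\kappa\rho_2)}.
$$
The operators $\Delta_\nu\pm\lambda$ separate the first two terms from the last two. Within each pair, the logarithmic derivatives at $\rho_2$ differ by at least $\nu/2$. Thus all $e_j$ are $\tO(\eps)$. The condition \eqref{m3} reads
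\begin{equation}\label{bc}
\begin{aligned}
(q\eps+e_1)J_\nu(j_\nu+\xi)&=-e_2J_\nu(\kappa\rho_2)\,Y_\nu(\kappa R)/Y_\nu(\kappa\rho_2),\\
(q\eps p+e_3)\widetilde Z(R)&=-e_4K_\nu(\kappa R)/K_\nu(\kappa\rho_2).
\end{aligned}
\end{equation}
Both right sides are $\tO(\eps)$. Moreover, $\widetilde Z(R)\ge1$ and $J_\nu(j_\nu+\xi)=J_\nu'(j_\nu)\xi+O(1/q)$. So \eqref{bc} has the form
\begin{equation}\label{n3}
\xi=\tO(1/q),\qquad p=\tO(1/q).
\end{equation}

All remainders in \eqref{n1}, \eqref{n2} and \eqref{n3} are continuous functions of the unknowns. After inverting the maps \eqref{mom}, these equations become a fixed point problem on \eqref{box}. Since $q$ grows exponentially with $\nu$, the corresponding map sends \eqref{box} into itself for large $\nu$. Brouwer's theorem provides a solution.

\medskip
{\it Step 6. Proof of {\rm(a)} and {\rm(b)}.} Let $v$ belong to $\cY_\ell$ or $\cZ$, with $|v|_i\lesssim1$. It extends holomorphically to complex $r$ within distance $1/10$ of $\Sigma_i$. By Gronwall's inequality, $|v(r)|\lesssim e^{C\lambda\operatorname{dist}(r,\Sigma_i)}$ there. Cauchy's estimate with radius $\min\{j/\lambda,1/10\}$ gives $|v^{(j)}|\lesssim C^j(\lambda+j)^j$ on $\Sigma_i$. Also $|\eta_i^{(j)}|\le C^{j+1}(\nu^{1/2}j^{3/2})^j$.

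The function $g$ is a polynomial in $1/r$ and in the derivatives of $\eta_2$ and $Z$ of order at most two. Hence Leibniz's rule bounds the derivatives of \eqref{cc} of order $j$ by
$$
e^{o(\nu)}\eps\,C^j(\nu+j)^{2j}\le e^{o(\nu)}\eps\,C^j(2j)!\,\gamma^{-2j}e^{\gamma(\nu+j)}.
$$
This holds uniformly in $j$, for any $\gamma>0$, with an absolute constant $C$. Choosing $\gamma$ with $\eps\le e^{-3\gamma\nu}$ proves (a). For $\iota=1$ we can take $\gamma=1/120$, so $M$ is absolute.

By \eqref{vol} and \eqref{ex}, $\|y\|\lesssim1$ on $B_R$. By \eqref{bc}, $z_0=(q\eps+e_1)Z+\tO(\eps)$ to the right of $\Sigma_2$. For $0.8\le r\le0.81$, \eqref{bes} gives $Z\ge(16/15)^{\nu/2}\ge e^{\nu/32}$. As $q\eps\ge e^{-\nu/40}$, the norm $\|z\|$ grows exponentially. After normalizing $u$ we thus have $\|z\|\ge1/2$.

For the remaining bounds we use a comparison principle. Suppose that $h''=Qh$ with $Q\ge\beta^2$ on an interval, where $\beta>0$, and that $h$ vanishes at the left end. Then $e^{-\beta r}|h|$ is non-decreasing. Indeed, we may assume that $h\ge0$ near that end, and then $(e^{\beta r}(h'-\beta h))'\ge0$ as long as $h\ge0$.

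Fix $\sigma'\in(r_-,\sigma)$. For $r<\sigma'$ we have $c=0$ and $y_0=z_0=0$. For $\ell\ne0$, let $v$ be $y_\ell$ or $(\Delta_{m_\ell}\pm\lambda)z_\ell$. Then $h=r^{1/2}v$ vanishes at $0$ together with $h'$, and $h''=Qh$ with
$$
Q\ge\frac{(N-\nu)^2-1/4}{\sigma'^2}-\lambda^2\ge\delta_0^2\lambda^2
$$
for some $\delta_0>0$. Comparing $h(r)$ with $h(r+\sigma'-r_-)$, summing over $\ell$ and using $\|\Delta z\|\le C\lambda$, we obtain $\|u\|_{\{r<r_-\}}\le e^{-\delta\lambda}$.

If $\iota=0$, only the harmonics $|\ell|\ge2$ occur in $y$ to the right of $\Sigma_2$. For them $Q\ge\lambda^2/9$ and $h(R)=0$. The reflected comparison principle gives $\|y\|_{\{r>r_+\}}\le e^{-\delta\lambda}$, after decreasing $\delta$.
\end{proof}

\section{Proof of the main results}

Write $\cA=\cA_0-\cD$, where $\cD(u,v)=(0,Dv)$ and $\cA_0$ is skew-adjoint. By Weyl's law and the min-max principle, $\cA_0$ has at most $C(1+\Lambda)^n$ eigenvalues of modulus at most $\Lambda$. The next two lemmas need no smoothness of $c$.

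\begin{lemma}\label{diss}
For $U\in D(\cA^n)$ and $t>0$, we have $\|\cD e^{t\cA}U\|_H\le Ct^{-1/2}\|\cA^nU\|_H$.
\end{lemma}

\begin{proof}
The operator $\cA^{-1}=\cA_0^{-1}(I+\cD\cA^{-1})$ lies in the Schatten class of exponent $2n$. Hence $\cA^{-n}$ is Hilbert--Schmidt. The energy identity gives $\int_0^\infty\|\cD e^{t\cA}V\|_H^2\,dt\le C\|V\|_H^2$. We apply it to the images under $\cA^{-n}$ of an orthonormal basis and sum. This yields
$$
\int_0^\infty\|\cD\cA^{-n}e^{t\cA}\|_{\mathcal L(H)}^2\,dt\le C\|\cA^{-n}\|_{HS}^2.
$$
The integrand is non-increasing, because the semigroup is contractive. It is therefore at most $C/t$.
\end{proof}

\begin{lemma}\label{low}
Let $u=(y,z)\in D(P)$, $\|u\|=1$, $\lambda\ge1$ and $\cE_\lambda(u)\le1$. Then
$$
\|\Pi e^{t\cA}\cA^{-k}\|\ge C^{-1}\lambda^{-k}\big(\|z\|+\lambda^{-1}\|\Delta z\|\big)-C(1+t)\cE_\lambda(u).
$$
\end{lemma}

\begin{proof}
The state $U=(u/\lambda,iu)$ satisfies $\|U\|_H\le2$ and $\|(\cA-i\lambda)U\|_H\le\cE_\lambda(u)$. Hence $\cA^{-k}U=(i\lambda)^{-k}U+O(\cE_\lambda(u))$. By Duhamel's formula, $e^{t\cA}U=e^{i\lambda t}U+O(t\cE_\lambda(u))$. Applying $\Pi$ gives the bound.
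\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
We may assume that $\|U\|_{D(\cA^k)}=1$ and that $t$ is large. Put $l=\log t$ and $\delta=t^{-1/5}$.

\medskip
{\it Step 1. Regularization.} Let $J=(I-l^{-2}\cA)^{-1}$ and $V_0=U-(I-J^{n+k})^kU$. The operator $J$ is a contraction, and $I-J=-l^{-2}\cA J$. Therefore
$$
\|U-V_0\|_H\le Cl^{-2k},\qquad\|V_0\|_{D(\cA^k)}\le C,\qquad\|V_0\|_{D(\cA^{n+k})}\le Cl^{2n+2k}.
$$
It suffices to estimate $W=V(t)$, where $V(\tau)=e^{\tau\cA}V_0$. By Lemma \ref{diss},
\begin{equation}\label{dv}
\|\cD\cA^jV(\tau)\|_H\le C\delta^2\qquad(\tau\ge t/2,\ 0\le j\le k).
\end{equation}
The identity $W=\cA_0^{-k}\cA^kW+\sum_{j=1}^k\cA_0^{-j}\cD\cA^{j-1}W$ now gives
\begin{equation}\label{tail}
\|\one_{[\Lambda,\infty)}(|\cA_0|)W\|_H\le C\Lambda^{-k}\qquad(1\le\Lambda\le l^2).
\end{equation}
By \eqref{dv} and Duhamel's formula, $\|e^{\tau\cA_0}W-V(t+\tau)\|_H\le C|\tau|\delta^2$ for $|\tau|\le t/2$. Consequently
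\begin{equation}\label{obs}
\|\cD e^{\tau\cA_0}W\|_H\le C(1+|\tau|)\delta^2\qquad(\tau\in\R),
\end{equation}
the case $|\tau|>t/2$ being trivial.

\medskip
{\it Step 2. Narrow spectral windows.} Take $\psi\in C_0^\infty(-1,1)$ with $\psi\ge0$ and $\sum_{j\in\mathbb Z}\psi(\cdot-j)=1$. Put $\lambda_j=|j|\delta$ and
$$
W_j=(u_j,v_j)=\psi\Big(\frac{\cA_0}{i\delta}-j\Big)W=\frac1{2\pi}\int\widehat\psi(\tau)e^{-ij\tau}e^{\tau\cA_0/\delta}W\,d\tau.
$$
Each eigenvalue of $\cA_0$ meets at most two windows. So at most $C(1+\Lambda)^n$ of the $W_j$ with $\lambda_j\le\Lambda$ are non-zero, and for them $\lambda_j\ge1/C$.

The spectral theorem and \eqref{obs} give $\|(\cA_0-ij\delta)W_j\|_H+\|\cD W_j\|_H\le C\delta$. It follows that
\begin{equation}\label{qm}
\begin{gathered}
\|v_j-ij\delta u_j\|\le C\delta,\qquad\cE_{\lambda_j}(u_j)\le C(1+\lambda_j)\delta,\\
\|u_j\|\le C,\qquad\|W_j\|_H\le C(1+\lambda_j)\|u_j\|+C\delta.
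\end{gathered}
\end{equation}

\medskip
{\it Step 3. Summation.} Fix a small $\eps>0$. Let $\Lambda_1=\eps l$, and let $\Lambda_2\in(\eps^2l^2/2,\eps^2l^2]$ be $\Lambda_1$ times a power of two. By \eqref{tail}, the sum of the $W_j$ with $\lambda_j\ge\Lambda_2$ has norm at most $Cl^{-2k}$.

In case (ii), \eqref{i3} and \eqref{qm} bound the sum of all other $W_j$ by $Cl^Ct^{C\eps}\delta$. This is at most $Ct^{-1/10}$ for small $\eps$, which proves (ii).

In case (i), the same argument with \eqref{i1} bounds the sum over $\lambda_j<\Lambda_1$ by $Ct^{-1/10}$. It remains to treat the blocks
$$
W^\Lambda=\sum_{\Lambda\le\lambda_j<2\Lambda}W_j,\qquad\Lambda=\Lambda_1,\,2\Lambda_1,\dots,\Lambda_2/2.
$$
By \eqref{i2} and \eqref{qm}, for small $\eps$,
$$
\|S_\Lambda\Pi W^\Lambda\|\le C\Lambda^{n+3}\big(e^{C\sqrt\Lambda}\delta+e^{-\sqrt\Lambda}\big)\le C\Lambda^{-k-3}.
$$
Write $W^\Lambda=(u,v)$. Both $u$ and $v$ lie in the range of $\one_{[\Lambda/2,3\Lambda]}(\sqrt P)$, and $\Lambda\|u\|+\|v\|\le C\Lambda^{-k}$ by \eqref{tail}. Lemma \ref{high} gives
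$$
\|(1-S_\Lambda)\Pi W^\Lambda\|\le C\big(\Lambda^{-2}\|u\|+\Lambda^{-4}\|v\|\big)\le C\Lambda^{-k-3}.
$$
Summing over the blocks, we obtain $\|\Pi W\|\le C(l^{-2k}+l^{-k-3})$. This proves (i).

\medskip
{\it Step 4. Optimality.} Let $\Omega=B_1$, and let $\varphi$ be the normalized multiple of $J_\nu(j_\nu r)e^{i\nu\vartheta}$. By \eqref{bes}, $\|\varphi\|_{B_{1/2}}\le e^{-2\gamma\nu}$ for some $\gamma>0$ and all large $\nu$. We apply Lemma \ref{low} at $t=e^{\gamma\nu}$.

For (i), let $c$ be a small positive constant and $d=\one_{B_{1/2}}$. On $(\mathbb C\varphi)^2$ the operator $P$ acts as the matrix
$$
\begin{pmatrix}j_\nu^2&c\\c&j_\nu^4\end{pmatrix}.
$$
One normalized eigenfunction has $\lambda\asymp\nu^2$ and $\|z\|\asymp1$. The other has $\lambda\asymp\nu$ and $\|\Delta z\|\asymp\nu^{-2}$. They give the lower bounds $C^{-1}(\log t)^{-2k}$ and $C^{-1}(\log t)^{-k-3}$.

For (ii), take $d\equiv1$ and a small non-zero $c\ge0$ in $G_0^s(B_{1/2})$. The choice $u=(0,\varphi)$, $\lambda=j_\nu^2$ gives the lower bound $C^{-1}(\log t)^{-2k}$.
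\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
We take $\iota=1$ and $R_0=21/20$ for (i), and $\iota=0$ and $R_0=1$ for (ii). The couplings of Proposition \ref{mode} will be nested, so that each new mode is small on the supports of all the earlier couplings.

\medskip
{\it Step 1. The coupling and the disc.} Fix $0<\eps_0<1/40$ and radii $3/5=r_0<r_1<\dots<3/4$. Choose $c^0\in G_0^{3/2}(B_{3/5})$ with $0\le c^0\le\eps_0$ and $c^0>0$ on $\overline{B_{1/2}}$. Put $\lambda_0=0$.

For $i=1,2,\dots$, apply Proposition \ref{mode} with $(r_-,r_+)=(r_{i-1},r_i)$ and $R_*=R_{i-1}$. This gives a number $\delta_i\in(0,1)$ and then, for each large $\nu$, objects $R_i,\lambda_i,c^i,u^i$. Let $r_i'<r_{i-1}$ be such that $B_{r_i'}$ contains the supports of $c^0,\dots,c^{i-1}$. Put $t_i=e^{\delta_i\lambda_i/2}$. We choose $\nu$ so large that $\lambda_i\ge\lambda_{i-1}+1$ and
\begin{gather*}
\|c^i\|_{C^1}+|R_i-R_{i-1}|\le2^{-i}\eps_0e^{-\lambda_{i-1}},\qquad(1+e^{-\lambda_i})r_i'\le r_{i-1},\\
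t_i\ge\lambda_i^{\,i},\qquad\varrho(t_i)\le\delta_i^{\,i}/i.
\end{gather*}
By (a), we can also require that for all $j$ the polar derivatives of $c^i$ of order $j$ be bounded by $2^{-i}M^jj!^2$ if $\iota=1$, and by $2^{-i}j!^{\,2+1/i}$ if $\iota=0$.

Let $R=\lim R_i$ and $c=\sum_{i\ge0}c^i$. Then $0\le c\le\eps_0$, so $P$ is positive definite on $B_R$. Gevrey classes are invariant under analytic changes of variables. Hence $c\in G_0^2(B_R)$ if $\iota=1$. If $\iota=0$, then $R=1$ and $c\in G_0^s(B_1)$ for all $s>2$.

\medskip
{\it Step 2. Slow decay.} Let $\tilde u^i$ be the normalized multiple of $u^i(R_ix/R)$. It belongs to $D(P)$ on $B_R$, and the norm of its plate component is at least $1/2$. We claim that
$$
\cE_{\lambda_i}(\tilde u^i)\le C\lambda_i^2e^{-\delta_i\lambda_i}=C\lambda_i^2t_i^{-2}.
$$
Since $|R-R_i|\le e^{-\lambda_i}$, the dilation causes an error of at most $C\lambda_i^2e^{-\lambda_i}$. The couplings $c^j$ with $j>i$ contribute at most $e^{-\lambda_i}$. Those with $j<i$, and the damping in $B_{1/2}$, contribute at most $Ce^{-\delta_i\lambda_i}$, by (b). In case (ii), the damping in $\{r>3/4\}$ acts only on the wave, whose norm there is at most $e^{-\delta_i\lambda_i}$. This proves the claim.

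Fix $k$. For large $i$, Lemma \ref{low} and $t_i\ge\lambda_i^{\,i}$ give
$$
\|\Pi e^{t_i\cA}\cA^{-k}\|\ge C^{-1}\lambda_i^{-k}=C^{-1}\Big(\frac{\delta_i}{2\log t_i}\Big)^k.
$$
Since $\varrho(t_i)\le\delta_i^{\,i}/i$, the norms of the operators $\varrho(t_i)^{-1}(\log t_i)^k\,\Pi e^{t_i\cA}\cA^{-k}$ tend to infinity. The uniform boundedness principle yields $U\in D(\cA^k)$ satisfying \eqref{slow}.
\end{proof}

\end{document}
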